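# Which Fairness Rules Can a Seller Learn to Obey? A Gap Theorem for Online Price Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices one product for two customer groups over $T$ periods. She does not know their demand, and she must keep the price gap below a cap that may itself depend on demand. Chen, Lyu, Zhang and Zhou showed that one such cap, a fixed fraction of the gap between the monopoly prices, raises the optimal regret from $\sqrt T$ to $T^{4/5}$. We study all binding caps at once. Our main result is a gap theorem: a cap that is unaffected by market size either ignores demand entirely or forces regret $\Omega(T^{2/3})$. This holds even for linear demand, and it needs no regularity of the cap. It follows from a rigidity theorem, which says that any cap with regret $o(T^{2/3})$ is locally a fixed schedule tying the price gap to the seller's profit. We also give a two-point formula for the minimax regret. It covers every cap on parametric and analytic demand models, and every benchmark-price cap on convex nonparametric models. For the rule of Chen et al., the formula gives $T^{2/3}$ under linear demand, which settles their open question, and $T^{2\beta/(3\beta-1)}$ under $\beta$-smooth demand. Finally, we construct a rule that coincides with theirs on linear demand and attains the best possible rate $T^{2/3}$ on nonparametric demand.

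## 1. Introduction

A seller who charges different prices to different groups may be required to keep the difference small. The simplest requirement is a fixed cap. But a cap that suits one product will not suit another, so it is natural to let the cap respond to demand. Cohen et al. (2022) proposed the rule

$$|p_1-p_2|\le \Phi_\lambda(d):=\lambda\,|p_2^\sharp-p_1^\sharp|,\qquad 0<\lambda<1, \tag{1}$$

where $d=(d_1,d_2)$ are the demand curves and $p_i^\sharp$ is the monopoly price for group $i$.

When demand is unknown, so is this cap. Chen et al. (2026) proved that obeying (1) while learning nonparametric demand costs regret $\tilde\Theta(T^{4/5})$, whereas a fixed cap allows $\tilde O(\sqrt T)$. They argue that (1) is nevertheless the better rule. They trace the exponent to the combination of a relative constraint and nonparametric demand, and they leave parametric demand open.

Their result raises a question of design. Is there a rule that responds to demand and is as cheap to obey as a fixed cap? If not, what is the cheapest such rule? We answer both questions by allowing an arbitrary function $\Phi(d)$ on the right side of (1).

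### 1.1. Comparison of Fairness Rules

Call a cap *scale-free* if multiplying both demand curves by the same constant leaves it unchanged. A cap without this property would change the permitted discrimination whenever traffic doubled. The table lists the minimax regrets we prove, up to logarithmic factors. Earlier work gave the $\sqrt T$ rate for fixed caps and the $T^{4/5}$ rate for (1), which corresponds to $\beta=2$.

| Cap | Linear demand | $\beta$-smooth demand, $\beta\ge2$ |
|---|---|---|
| Constant | $T^{1/2}$ | $T^{1/2}$ |
| Any nonconstant scale-free cap | at least $T^{2/3}$ | at least $T^{2/3}$ |
| Rule (1) | $T^{2/3}$ | $T^{2\beta/(3\beta-1)}$ |
| Chord rule (Section 6) | $T^{2/3}$ | $T^{2/3}$ |

The rate $T^{4/5}$ therefore has two separate causes. The step from $T^{1/2}$ to $T^{2/3}$ is paid by every scale-free cap that depends on demand. The step from $T^{2/3}$ to $T^{4/5}$ comes from using the exact monopoly price as the benchmark, and a regulator can avoid it.

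### 1.2. Technical Contributions

**Technical Contribution I: rigidity.** A seller with regret $r$ cannot detect a tilt of size $r^{-1/2}$ in the demand curves about her optimal fair prices. Such a tilt can therefore move the cap by only $O(r/T)$. A sequence of $\sqrt r$ tilts changes demand by a constant amount, yet moves the cap by only $O(r^{3/2}/T)$. This tends to zero when $r=o(T^{2/3})$.

The main step is to find where such sequences can lead, given that each tilt moves the pivot of the next. We show that they conserve the seller's profit and, locally, nothing else. The rigidity theorem (Theorem 3) and the gap theorem (Theorem 4) follow.

**Technical Contribution II: a formula for the regret.** We give a policy whose regret matches a two-point lower bound (Theorems 1 and 2). The policy raises a certified cap in rounds. In each round it uses the cheapest experiment that is already known to be fair.

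Section 2 reviews related work, and Section 3 sets up the model. Sections 4 and 5 give the upper and lower bounds. Section 6 computes rates and constructs the optimal rule. Section 7 treats more general constraints, and Section 8 concludes. Proofs are in the supplementary materials.

## 2. Related Works

**Dynamic pricing and fairness.** Unconstrained pricing has $\sqrt T$ regret in standard parametric and nonparametric models (Broder and Rusmevichientong 2012, Wang et al. 2014). Cohen et al. (2025) and Liu and Sun (2025) obtain this rate under fixed caps. Xu et al. (2023) obtain it for randomized prices on a finite menu, allowing $\tilde O(\sqrt T)$ cumulative unfairness. Chen, Simchi-Levi and Wang (2023) find a $T^{2/3}$ rate for a different, contextual constraint. The closest work is Chen et al. (2026), whose protocol, trisection step and soft penalty we use. Each of these papers fixes its fairness notion in advance. We know of no earlier bound that ranges over all rules.

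**Constrained learning and partial monitoring.** Work on safe learning usually assumes noisy observations of the constraint at the chosen action (Amani et al. 2019, Sridharan and Yoo 2024). Here the cap is never observed. The exponents $1/2$ and $2/3$ also appear in the classification of finite partial monitoring games (Bartók et al. 2014), and our rigidity condition resembles local observability there. That classification does not cover continuous prices or unknown feasible sets.

**Methods.** Rotating a demand curve about an uninformative price is a known device (Broder and Rusmevichientong 2012, Harrison et al. 2012). Our use of loops to compose rotations follows the accessibility argument of Chow (1939). Two-point moduli and bisection by convex tests come from Donoho and Liu (1991) and Juditsky and Nemirovski (2018). Comparing regret with information goes back to Graves and Lai (1997); see also Foster et al. (2021). We also use barycentric spanners (Awerbuch and Kleinberg 2008).

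## 3. Problem Formulation

Prices are measured net of marginal cost and lie in $P=[\underline p,\overline p]$, where $\underline p>0$. An *instance* is a pair $d=(d_1,d_2)$ of demand curves. In period $t$ the seller offers $p^{(t)}\in P^2$ and observes independent Bernoulli demands with means $d_i(p_i^{(t)})$. Write $R_i(x)=xd_i(x)$ and $R(p)=R_1(p_1)+R_2(p_2)$. Let $p_i^\sharp$ maximize $R_i$, and put $\Delta(d)=p_2^\sharp-p_1^\sharp$.

The seller knows a set $\mathcal D$ of instances, called the *model*, and a *rule* $\Phi:\mathcal D\to[0,\infty)$. A pair $p$ is *fair* if $|p_1-p_2|\le\Phi(d)$.

**Assumption 1.** There is $K\ge2$ such that, for every $d\in\mathcal D$ and $i\in\{1,2\}$:

- (a) $d_i\in C^2(P)$ and $1/K\le d_i\le1-1/K$;
- (b) $1/K\le-R_i''\le K$, and $p_i^\sharp$ is interior to $P$;
- (c) $\Phi(d)\le\Delta(d)-1/K$.

Part (c) says that the rule binds. Nothing else is assumed about $\Phi$. Part (b) asks for concavity in price, whereas Chen et al. (2026) ask for concavity in demand. Linear demand satisfies both.

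Throughout, $T$ is large. The letters $c,C$ denote positive constants that do not depend on $T$ and may change from line to line. In Lemmas 1–6 and Theorems 1–2 they depend only on $K$ and $P$.

Let $V(d,g)=\max\{R(p):|p_1-p_2|\le g\}$, with maximizer $p(d,g)$, and write $p^*(d)=p(d,\Phi(d))$. The *loss* $\ell_d(p)$ equals $V(d,\Phi(d))-R(p)$ if $p$ is fair and $+\infty$ otherwise. The *minimax regret* $\mathrm{Reg}_T$ is the infimum of all $r$ for which some policy satisfies

$$\Pr\nolimits_d\Big[\sum_{t\le T}\ell_d(p^{(t)})\le r\Big]\ge0.9\qquad\text{for every }d\in\mathcal D .$$

On this event the policy is fair in every period and has regret at most $r$.

**Lemma 1.** Let $d\in\mathcal D$ and $0\le g<\Delta(d)$.

- (a) We have $p(d,g)=(x,x+g)$, where $x$ is the unique root of $R_1'(x)+R_2'(x+g)=0$.
- (b) On this domain, $p(d,g)$ is $C$-Lipschitz in $g$, and in $d$ for the $C^1$ norm.
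- (c) We have $p_1^*-p_1^\sharp\ge c$ and $p_2^\sharp-p_2^*\ge c$. For every fair $p$,

$$\ell_d(p)\asymp\big(\Phi(d)-p_2+p_1\big)+|p-p^*(d)|^2 . \tag{2}$$

Thus leaving part of the cap unused has a linear cost, while shifting both prices has a quadratic cost.

## 4. Dynamic Pricing Policy under a General Rule

For $d,\tilde d\in\mathcal D$ with $\eta:=|\Phi(d)-\Phi(\tilde d)|>0$, define

$$S(d,\tilde d)=\min_{i}\inf_{x\in P}\frac{\eta+(x-p_i^*(d))^2}{(d_i(x)-\tilde d_i(x))^2},\qquad M_T=\sup_{d,\tilde d}\ \min\{T\eta,\ S(d,\tilde d)\}.$$

Set $M_T=0$ if $\Phi$ is constant. The quantity $S$ measures the cost of telling two instances apart, and $T\eta$ measures the cost of obeying the smaller cap forever. We show that $M_T$ governs the regret in two settings.

**(A) Any rule on a low-dimensional model.** For each $T$ there is a linear space $F\subset C(P)$ of dimension $k\le K\log T$ such that every curve in the model is within $1/T$ of $F$ in sup norm.

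This includes *analytic models*, whose curves extend to uniformly bounded holomorphic functions on a fixed complex neighborhood of $P$. By Bernstein's approximation theorem, polynomials of degree $O(\log T)$ approximate such curves to within $1/T$, even in $C^1$. Examples are linear, exponential, logit and probit demand with bounded parameters, and all mixtures of these.

**(B) A benchmark rule on any convex model.** The model is a product $\mathcal D_1\times\mathcal D_2$ of convex sets. The rule is $\Phi(d)=\varphi_2(d_2)-\varphi_1(d_1)$, where all sets $\{\varphi_i\le u\}$ and $\{\varphi_i\ge u\}$ are convex.

Rule (1) has this form, since $p_i^\sharp\le x$ is equivalent to the linear condition $R_i'(x)\le0$.

**Algorithm 1.** Set $r=2M_T+\sqrt T$, $\mathcal C=\mathcal D$ and $\varepsilon=\overline p-\underline p$. Repeat the following round until time runs out. If $\mathcal C$ becomes empty, offer equal prices thereafter.

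1. Set $g=\inf_{\mathcal C}\Phi$.
2. Run LOCATE to get $a=(a_1,a_1+g)$. Delete from $\mathcal C$ every $\tilde d$ with $|p_1(\tilde d,g)-a_1|>\sqrt\varepsilon$.
3. If $\varepsilon\le3r/T$, offer $a$ in all remaining periods.
4. Otherwise run REFINE to shrink $\mathcal C$, and replace $\varepsilon$ by $2\varepsilon/3$.

Call $(\mathcal C,\varepsilon)$ *valid* if $\mathcal C$ contains the true instance $d$ and $\Phi$ varies by at most $2\varepsilon$ on $\mathcal C$. In setting (B) we also require that $\mathcal C$ is convex and that each $\varphi_i$ varies by at most $\varepsilon$ on it. In a valid state, every gap of at most $g$ is fair.

**The LOCATE subroutine.** Start with the interval $[\underline p,\overline p-g]$. While its length $w$ exceeds $\sqrt\varepsilon$, offer $(x,x+g)$ for $\lceil Cw^{-4}\log T\rceil$ periods at each of its two trisection points $x$. Then drop the outer third next to the point with lower average profit. At the end, let $a_1$ be the midpoint.

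**Lemma 2.** From a valid state, with probability at least $1-T^{-2}$, Step 2 has total loss at most $C\varepsilon^{-1}\log T$ and leaves the state valid.

**The REFINE subroutine.** To *probe* group 1 at $x$ is to offer $(x,\min\{x+g,\overline p\})$. To probe group 2 at $x$ is to offer $(\max\{x-g,\underline p\},x)$. Define

$$\sigma_i(x)^2=\frac{\varepsilon+(x-a_i)^2}{C_1r},$$

where $C_1$ is a large constant, chosen in particular so that $\sigma_i\le1$. This function describes both the cost of a probe and the accuracy needed from it.

**Lemma 3.** Suppose Step 4 is reached in a valid state.

- (a) Probing group $i$ at $x$ has loss at most $Cr\sigma_i(x)^2$.
- (b) If $\hat d\in\mathcal C$, $\tilde d\in\mathcal D$ and $|\Phi(\hat d)-\Phi(\tilde d)|\ge\varepsilon/3$, then $\max_i\|(\hat d_i-\tilde d_i)/\sigma_i\|_\infty\ge1$.

REFINE treats $i=1,2$ in turn. Write $\sigma=\sigma_i$.

*In setting (A),* take a basis $f_1,\dots,f_k$ of $F$. Choose $x_1,\dots,x_k\in P$ to maximize $|\det(f_j(x_l)/\sigma(x_l))|$. Probe each $x_l$ for $\lceil Ck^2\sigma(x_l)^{-2}\log T\rceil$ periods. Keep the instances whose $i$th curve is within $\sigma(x_l)/(8k)$ of the average demand at every $x_l$.

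*In setting (B),* take an interval of length $\varepsilon$ that contains the values of $\varphi_i$ on $\mathcal C$. Let $H_-$ and $H_+$ be the sets of $i$th curves of members of $\mathcal C$ for which $\varphi_i$ lies in the closed lower and upper third, respectively. If one is empty, discard that third. Otherwise choose a signed measure $\nu$ on $P$ of total variation one, and a number $\theta$, such that

$$\int\frac u\sigma\,d\nu\ge\theta+\tfrac12\quad(u\in H_+),\qquad\int\frac v\sigma\,d\nu\le\theta-\tfrac12\quad(v\in H_-). \tag{3}$$

Put $Z=\int\sigma^{-2}d|\nu|$. For $\lceil CZ\log T\rceil$ periods, draw $X$ from $\sigma^{-2}|\nu|/Z$ and probe group $i$ at $X$. With $D$ the observed demand, record

$$Y=Z\,\sigma(X)\,\frac{d\nu}{d|\nu|}(X)\,D .$$

Discard the lower third if the average of $Y$ is at least $\theta$, and the upper third otherwise. Keep the instances with $\varphi_i$ in the closure of what remains.

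**Lemma 4.** From a valid state, REFINE is well defined. With probability at least $1-T^{-2}$, it leaves $(\mathcal C,2\varepsilon/3)$ valid and has total loss at most $Ck^3r\log T$ in setting (A), or $Cr\log T$ in setting (B).

**Theorem 1.** With probability at least $1-1/T$, Algorithm 1 is fair in every period and has regret at most $C(M_T+\sqrt T)\log^5T$ in setting (A), or $C(M_T+\sqrt T)\log^2T$ in setting (B). If $\Phi$ is constant, the algorithm with REFINE omitted has regret at most $C\sqrt T\log^2T$ on any model.

## 5. Lower Bound

The results of this section need neither (A) nor (B).

**Instances that are costly to separate have close caps.**

**Lemma 5.** Let $d,\tilde d$ satisfy Assumption 1(a), and let $\ell,\tilde\ell:P^2\to[0,\infty]$ be measurable. Suppose one policy has $\sum_{t\le n}\ell(p^{(t)})\le r$ with probability at least $0.9$ under $d$, and likewise for $\tilde\ell$ under $\tilde d$. Suppose also that

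$$\sum_i\big(d_i(p_i)-\tilde d_i(p_i)\big)^2\le\frac1{8K}\Big(\frac{\ell(p)}r+\frac1n\Big)\qquad\text{for all }p .$$

Then some $p$ has $\ell(p)+\tilde\ell(p)\le2r/n$.

**Lemma 6.** There are constants $c_0,C_0$ with the following property. Let $r>\mathrm{Reg}_T$, $n\le T$ and $d,\tilde d\in\mathcal D$. If

$$|d_i(x)-\tilde d_i(x)|\le c_0\big(n^{-1/2}+r^{-1/2}|x-p_i^*(d)|\big)\qquad\text{for all }i,x,$$

then $|\Phi(d)-\Phi(\tilde d)|\le C_0r/n$.

A single application of Lemma 6 gives the converse to Theorem 1.

**Theorem 2.** For every model and rule, $\mathrm{Reg}_T\ge cM_T-1$. Hence, in settings (A) and (B),

$$\mathrm{Reg}_T+\sqrt T=\tilde\Theta\big(M_T+\sqrt T\big).$$

**Construction of the hard instances.** For an arbitrary rule we cannot name a hard pair in advance, so we apply Lemma 6 along a path. Suppose that

$$\liminf_{T\to\infty}\ T^{-2/3}\,\mathrm{Reg}_T=0. \tag{4}$$

Let $E$ be a finite-dimensional linear space of pairs of $C^2$ functions that contains all pairs of affine functions. Let $\bar d$ be an interior point of $\mathcal D\cap E$, relative to $E$. Take an open ball $U\subset\mathcal D\cap E$ about $\bar d$ on which $\Delta$ varies by less than $1/K$. Then $\Phi(d)<\Delta(\tilde d)$ for all $d,\tilde d\in U$, so Lemma 1 applies to $p(\tilde d,\Phi(d))$.

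Call a piecewise $C^1$ path $(d^s)_{0\le s\le1}$ in $U$ *silent* if, with $g=\Phi(d^0)$,

$$(\partial_sd_i^s)\big(p_i(d^s,g)\big)=0\qquad\text{for }i=1,2\text{ and almost every }s .$$

Along such a path, demand never changes at the prices that are currently optimal under the cap $g$.

**Lemma 7.** Under (4), $\Phi$ is uniformly continuous on $\mathcal D$ in sup norm, and every silent path has $\Phi(d^1)=\Phi(d^0)$.

By the envelope theorem, a silent path conserves $V(\cdot,g)$. The next lemma says that this is the only local obstruction.

**Lemma 8.** There is a neighborhood $N\subset U$ of $\bar d$ such that any $d,\tilde d\in N$ with $V(\tilde d,\Phi(d))=V(d,\Phi(d))$ are joined by a silent path from $d$ to $\tilde d$.

Together, Lemmas 7 and 8 prove the following.

**Theorem 3 (Rigidity).** Under (4), every interior point of $\mathcal D\cap E$ has a neighborhood $N$ in $E$ such that, for all $d,\tilde d\in N$,

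$$V(\tilde d,\Phi(d))=V(d,\Phi(d))\quad\Longrightarrow\quad\Phi(\tilde d)=\Phi(d).$$

To interpret this, let $\Gamma=\{(\Phi(d),V(d,\Phi(d))):d\in N\}$. For $d\in N$, the theorem says that $\Phi(d)$ is the only $g$ with $(g,V(d,g))\in\Gamma$. So the rule is a fixed schedule of permitted pairs (gap, profit). It can use monopoly prices, elasticities or consumer surplus only through their effect on profit.

**The gap.** A rule is *scale-free* if $\Phi(\kappa d)=\Phi(d)$ whenever $d,\kappa d\in\mathcal D$. A model is *rich* if it is convex and contains some $d^\circ$ such that $\kappa d^\circ+b\in\mathcal D$ for all $\kappa$ near 1 and all affine pairs $b$ near 0. Any open ball of linear instances is rich.

**Theorem 4 (Gap theorem).** Let $\Phi$ be a scale-free rule on a rich model. If $\Phi$ is constant, then $\mathrm{Reg}_T=\tilde\Theta(\sqrt T)$. Otherwise $\mathrm{Reg}_T=\Omega(T^{2/3})$.

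## 6. Discussion on the Causes of the Regret and the Optimal Rule

Fix $\lambda\in(0,1)$ and disjoint closed intervals $Q_1<Q_2$ in the interior of $P$. For $\beta\ge2$, let $\mathcal H^\beta$ consist of the pairs of nonincreasing curves that satisfy Assumption 1(a,b), $\|d_i\|_{C^\beta}\le K$ and $p_i^\sharp\in Q_i$.

We take the constants so that some linear instance $d^\circ$ meets all these conditions strictly. One example has $P=[1,2]$, $K$ large and $d_i^\circ(x)=(2q_i-x)/4$, with $q_i$ interior to $Q_i$. Then $\mathcal H^\beta$ is a rich product of convex sets. Rule (1) satisfies Assumption 1(c) on it, with a suitable constant.

**The role of smoothness.**

**Corollary 1.** Consider rule (1).

- (a) On any analytic model, $\mathrm{Reg}_T=\tilde O(T^{2/3})$. This is tight if the model contains an open set of linear instances.
- (b) On $\mathcal H^\beta$, $\mathrm{Reg}_T=\tilde\Theta(T^{2\beta/(3\beta-1)})$.

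Part (a) answers the parametric question of Chen et al. (2026). It also covers infinite-dimensional models such as mixed logit, so a nonparametric model need not be harder than a linear one. The exponent in (b) reflects the classical rate $n^{-(\beta-1)/(2\beta)}$ for locating a maximum (Polyak and Tsybakov 1990).

**The role of the benchmark.** Locating a monopoly price requires estimating a derivative. We can replace the derivative by a difference. For small $\zeta>0$, let $m_i$ be the unique price with

$$R_i(m_i-\zeta)=R_i(m_i+\zeta).$$

The *chord rule* is $\Phi_{\lambda,\zeta}=\lambda(m_2-m_1)$.

**Corollary 2.** There is $\zeta_0>0$ such that the following hold for $0<\zeta\le\zeta_0$, with constants independent of $\zeta$.

- (a) The chord rule is scale-free, lies within $2\zeta$ of $\Phi_\lambda$, and equals $\Phi_\lambda$ on linear instances.
- (b) On each $\mathcal H^\beta$, its minimax regret is $O((T/\zeta)^{2/3}\log^2T)$.
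- (c) If $\zeta\ge T^{-1/5}$, every rule within $2\zeta$ of $\Phi_\lambda$ on $\mathcal H^2$ has minimax regret $\Omega((T/\zeta)^{2/3})$ there.

For fixed $\zeta$, Theorem 4 shows that the chord rule has the best exponent among all nonconstant scale-free caps. Part (c) shows that it is also the cheapest approximation to (1) at each accuracy, up to logarithms. At $\zeta=T^{-1/5}$ the rate returns to $T^{4/5}$.

**Sharpness of the two main theorems.** The schedules allowed by Theorem 3 do occur, and the gap in Theorem 4 is the only gap above $1/2$.

**Proposition 1.** Let the model be a small ball of linear instances about $d^\circ$, and let $\tau>0$ be small.

- (a) The nonconstant rule defined by $\Phi(d)=\tau V(d,\Phi(d))$ has $\mathrm{Reg}_T=\tilde O(\sqrt T)$.
- (b) For $0<\alpha\le1$, the scale-free rule $\tau|\Delta(d)-\Delta(d^\circ)|^\alpha$ has $\mathrm{Reg}_T=\tilde\Theta(T^{2/(2+\alpha)})$.

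## 7. Extensions

**Rules that are not caps.** Let a rule assign to each instance a closed convex set $\mathcal A(d)\subset P^2$ of fair prices, containing every pair of equal prices. Define the loss and $\mathrm{Reg}_T$ as before, with $\mathcal A(d)$ as the fair set. Suppose that $\mathcal A(w_1d_1,w_2d_2)=\mathcal A(d)$ for $w_1,w_2>0$, so that fairness depends on the size of neither group.

**Theorem 5.** Let $(d^s)_{0\le s\le1}$ satisfy Assumption 1(a,b) and be Lipschitz in $s$ for the $C^1$ norm. Suppose that $p_1^\sharp(d^s)<x<y<p_2^\sharp(d^s)$ for all $s$, and that $(x,y)$ is fair for $d^0$ but not for $d^1$. Then, for some $w_0>0$, the model

$$\{(w_1d_1^s,w_2d_2^s):s\in[0,1],\ w\in[w_0,1]^2\}$$

has $\mathrm{Reg}_T=\Omega(T^{2/3})$.

This model need not be convex. In particular, Corollary 1(a) is also tight for exponential and logit families in which the group sizes are unknown and the monopoly gap varies.

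**Soft constraints.** Following Chen et al. (2026), one may replace the infinite loss for a violation by the penalty $\gamma\max\{|p_1-p_2|-\Phi(d),0\}$, added to the profit shortfall.

**Proposition 2.** If $\gamma\ge2K(\overline p-\underline p)$, then Theorems 1–4 also hold for the penalized regret.

## 8. Conclusion and Future Directions

A binding scale-free cap cannot respond to demand without costing a learning seller regret of order $T^{2/3}$. The chord rule costs no more than this, up to logarithms.

Several questions remain. We have treated two groups, price fairness and smooth strongly concave profits. We do not claim the regret formula for arbitrary rules on arbitrary infinite-dimensional models, and we do not claim that Algorithm 1 is computationally efficient in general. It would also be useful to have a rigidity theorem for fairness in demand or in surplus.

## References

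Amani S, Alizadeh M, Thrampoulidis C (2019) Linear stochastic bandits under safety constraints. *NeurIPS*.

Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74(1).

Bartók G, Foster DP, Pál D, Rakhlin A, Szepesvári C (2014) Partial monitoring: Classification, regret bounds, and algorithms. *Math. Oper. Res.* 39(4).

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Oper. Res.* 60(4).

Chen X, Lyu J, Zhang X, Zhou Y (2026) Fairness-aware online price discrimination with nonparametric demand models. *Oper. Res.* 74(1). arXiv:2111.08221.

Chen X, Simchi-Levi D, Wang Y (2023) Utility fairness in contextual dynamic pricing with demand learning. arXiv:2311.16528.

Chow WL (1939) Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Math. Ann.* 117.

Cohen MC, Elmachtoub AN, Lei X (2022) Price discrimination with fairness constraints. *Management Sci.* 68(12).

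Cohen MC, Miao S, Wang Y (2025) Dynamic pricing with fairness constraints. *Oper. Res.*

Donoho DL, Liu RC (1991) Geometrizing rates of convergence, II. *Ann. Statist.* 19(2).

Foster DJ, Kakade SM, Qian J, Rakhlin A (2021) The statistical complexity of interactive decision making. arXiv:2112.13487.

Graves TL, Lai TL (1997) Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35(3).

Harrison JM, Keskin NB, Zeevi A (2012) Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Sci.* 58(3).

Juditsky A, Nemirovski A (2018) Near-optimal recovery of linear and N-convex functions on unions of convex sets. arXiv:1804.00355.

Liu P, Sun WW (2025) Fairness-aware contextual dynamic pricing with strategic buyers. arXiv:2501.15338.

Polyak BT, Tsybakov AB (1990) Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission* 26(2).

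Sridharan K, Yoo SWW (2024) Online learning with unknown constraints. arXiv:2403.04033.

Wang Z, Deng S, Ye Y (2014) Close the gaps: A learning-while-doing algorithm for single-product revenue management problems. *Oper. Res.* 62(2).

Xu J, Qiao D, Wang YX (2023) Doubly fair dynamic pricing. *AISTATS*.

# Supplementary Materials

## EC.1. Proof for Section 3

**Proof of Lemma 1.** The function $H(x)=R_1'(x)+R_2'(x+g)$ has derivative in $[-2K,-2/K]$. It is positive at $p_1^\sharp$ and negative at $p_2^\sharp-g$, so it has a unique root $x$, which lies between these points. Put $\mu=R_2'(x+g)=-R_1'(x)>0$ and $q=(x,x+g)$. For every $p\in P^2$, Taylor's theorem gives points $\xi_i$ with

$$R(q)-R(p)=\mu\,(g-p_2+p_1)+\tfrac12\sum_i|R_i''(\xi_i)|\,(p_i-q_i)^2. \tag{5}$$

This proves (a).

For (b), implicit differentiation gives $dx/dg=-R_2''/(R_1''+R_2'')\in(-1,0)$. Replacing $d$ by $\tilde d$ changes $H$ by at most $C\|d-\tilde d\|_{C^1}$. It therefore moves the root by at most $K/2$ times that amount.

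For (c), take $g=\Phi(d)$. Both $x-p_1^\sharp$ and $p_2^\sharp-x-g$ lie in $[\mu/K,K\mu]$, and their sum is at least $1/K$. Hence $1/(2K^2)\le\mu\le K(\overline p-\underline p)$. This gives the two distance bounds, and (5) gives (2). ∎

## EC.2. Proofs for Section 4

We analyze each subroutine as if it ran to completion. Losses are nonnegative, so stopping at time $T$ can only reduce them.

**Proof of Lemma 2.** The function $h(x)=R(x,x+g)$ has $h''\le-2/K$. Suppose its maximizer lies in an outer third of the current interval. Then the nearer trisection point earns at least $w^2/(9K)$ more than the other. By Hoeffding's inequality, that third is dropped with probability at most $T^{-3}$. There are $O(\log T)$ iterations, so the maximizer is always retained with probability at least $1-T^{-2}$. On that event $d$ stays in $\mathcal C$.

Validity gives $0\le\Phi(d)-g\le2\varepsilon$. By Lemma 1, each period has loss at most $C(\varepsilon+w^2)\le Cw^2$. An iteration thus costs at most $Cw^{-2}\log T$, and these costs sum to at most $C\varepsilon^{-1}\log T$.

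Finally, bounds on $p_1(\tilde d,g)$ are sign conditions on $H$, which is linear in $\tilde d$. So the deletion preserves convexity. ∎

After Step 2, Lemma 1(b) shows that every $\hat d\in\mathcal C$ satisfies

$$|p^*(\hat d)-a|\le C(\sqrt\varepsilon+\varepsilon)\le C\sqrt\varepsilon. \tag{6}$$

**Proof of Lemma 3.** (a) A probe has gap at most $g$, so it is fair. If its gap equals $g$, then (2) and (6) bound its loss by $C(\varepsilon+(x-a_i)^2)$.

If a probe of group 1 is truncated, then $x-p_1^*>\overline p-g-p_1^*\ge\overline p-p_2^*\ge c$. Its loss is bounded by a constant, and hence by $C(x-p_1^*)^2\le C(\varepsilon+(x-a_1)^2)$. Group 2 is symmetric.

(b) Put $\eta=|\Phi(\hat d)-\Phi(\tilde d)|$. In Step 4 we have $T\eta\ge T\varepsilon/3>r>M_T$, so $S(\hat d,\tilde d)\le M_T<r$. Thus some $i$ and $x$ satisfy

$$\big(\hat d_i(x)-\tilde d_i(x)\big)^2\ge\frac{\varepsilon/3+(x-p_i^*(\hat d))^2}{r}\ge\sigma_i(x)^2 .$$

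The last step uses (6) and a large enough $C_1$. ∎

**Proof of Lemma 4.** *Setting (A).* The maximal determinant is positive because the $f_j$ are linearly independent. By Cramer's rule and maximality,

$$\|f/\sigma\|_\infty\le\sum_l|f(x_l)|/\sigma(x_l)\qquad\text{for all }f\in F .$$

By Hoeffding's inequality, the true instance survives with probability at least $1-T^{-2}$.

Let $e$ be the difference of the $i$th curves of two survivors. Then $|e(x_l)|\le\sigma(x_l)/(4k)$, and $e$ is within $2/T$ of $F$. Since $\varepsilon>3r/T$, we also have $\sigma\ge cT^{-1/2}$. Hence

$$\|e/\sigma\|_\infty\le\tfrac14+C(k+1)T^{-1/2}<1 .$$

By Lemma 3(b), the caps of any two survivors differ by less than $\varepsilon/3$. By Lemma 3(a), each of the $2k$ design points costs at most $Ck^2r\log T$.

*Setting (B).* Let $u\in H_+$ and $v\in H_-$. Take $\hat d\in\mathcal C$ with $\hat d_i=u$, and form $\tilde d$ by replacing $u$ with $v$. The model is a product, so $\tilde d\in\mathcal D$. The two caps differ by at least $\varepsilon/3$, so Lemma 3(b) gives $\|(u-v)/\sigma\|_\infty\ge1$.

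The convex set $(H_+-H_-)/\sigma$ is therefore disjoint from the open unit ball of $C(P)$. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ of total variation one with $\int(u-v)\sigma^{-1}d\nu\ge1$ for all such $u,v$. Hence (3) holds for some $\theta$.

We have $Z\ge1$ and $\mathbb E\,\sigma(X)^2=1/Z$. Consequently

$$\mathbb EY=\int\frac{d_i}\sigma\,d\nu,\qquad\mathbb EY^2\le Z,\qquad|Y|\le Z .$$

By Bernstein's inequality, the average is within $1/3$ of $\mathbb EY$ with probability at least $1-T^{-3}$. In that case (3) shows that the true instance survives. The new set is convex, and $\varphi_i$ varies on it by at most $2\varepsilon/3$.

The losses of the probes are independent and bounded by a constant. Each has mean at most $Cr/Z$, by Lemma 3(a). A second use of Bernstein's inequality bounds their sum by $Cr\log T$, with probability at least $1-T^{-3}$. ∎

**Proof of Theorem 1.** The initial state is valid because $0\le\Phi\le\overline p-\underline p$. In setting (B), fixing one group's curve shows that each $\varphi_i$ also varies by at most $\overline p-\underline p$.

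There are $O(\log T)$ rounds. So the conclusions of Lemmas 2 and 4 hold in all of them with probability at least $1-1/T$. On this event every offer is fair.

After the first round, $\varepsilon>2r/T$, so $1/\varepsilon\le T/r\le r$. Each call to LOCATE therefore costs at most $Cr\log T$. By (2) and (6), the final offer $a$ costs at most $CT\varepsilon\le Cr$ in total. Adding the costs from Lemma 4 proves the first two bounds. If $\Phi$ is constant, the state stays valid without REFINE, and $r=\sqrt T$. ∎

## EC.3. Proofs for Section 5

**Proof of Lemma 5.** The Bernoulli divergence satisfies $\mathrm{KL}(u\|v)\le(u-v)^2/(v(1-v))\le2K(u-v)^2$. So a period at $p$ contributes divergence at most $\frac14(\ell(p)/r+1/n)$.

Stop the policy, before demand is observed, as soon as it proposes a pair that would take the cumulative $\ell$ above $r$. By the chain rule, the stopped histories under $d$ and $\tilde d$ have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

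The event $\{\sum_{t\le n}\ell(p^{(t)})\le r\}$ is the event of never stopping. It therefore has probability at least $0.4$ under $\tilde d$, and so it meets the event $\{\sum_{t\le n}\tilde\ell(p^{(t)})\le r\}$. On a history in both events, some period has $\ell+\tilde\ell\le2r/n$. ∎

**Proof of Lemma 6.** Take a policy that achieves $r$, and keep its first $n$ periods. By (2), $\ell_d(p)\ge c|p-p^*(d)|^2$. So for small $c_0$, Lemma 5 applies to $\ell_d$ and $\ell_{\tilde d}$. It gives a pair $p$ that is fair for both instances and has both losses at most $2r/n$. By (2), $p_2-p_1$ is within $Cr/n$ of both caps. ∎

**Proof of Theorem 2.** Let $r=\mathrm{Reg}_T+1$. Suppose that $r<c_1\min\{T\eta,S\}$ for some pair $d,\tilde d$, where $c_1$ is a small constant. Put $n=\lceil2C_0r/\eta\rceil$. Then $n\le T$ and $n\le Cr/\eta$. By the definition of $S$,

$$|d_i(x)-\tilde d_i(x)|\le S^{-1/2}\big(\sqrt\eta+|x-p_i^*(d)|\big)\le C\sqrt{c_1}\,\big(n^{-1/2}+r^{-1/2}|x-p_i^*(d)|\big).$$

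For small $c_1$, Lemma 6 gives $\eta\le C_0r/n\le\eta/2$, a contradiction. The second claim follows from Theorem 1. ∎

**Proof of Lemma 7.** Put $r=\mathrm{Reg}_T+\sqrt T$. By (4), we may let $T\to\infty$ along a sequence on which $r^{3/2}/T\to0$. By Lemma 6, $\|d-\tilde d\|_\infty\le c_0T^{-1/2}$ implies $|\Phi(d)-\Phi(\tilde d)|\le C_0r/T$. This proves uniform continuity.

Now let $(d^s)$ be silent, with $g=\Phi(d^0)$ and $\|\partial_sd^s\|_{C^1}\le L$ for some $L>0$. Constants in this proof may depend on the path. Set

$$m=\lceil L\sqrt r/c_0\rceil,\qquad\delta=C_0mr/T,\qquad e^k=d^{(k+1)/m}-d^{k/m}.$$

Then $m\to\infty$ and $\delta\to0$.

We follow the path in $m$ steps, correcting each step so that it vanishes at the actual optimal fair prices. Put $\hat d^0=d^0$ and

$$\hat p^k=p^*(\hat d^k),\qquad\hat d_i^{k+1}=\hat d_i^k+e_i^k-e_i^k(\hat p_i^k).$$

Thus $\hat d^k=d^{k/m}+z^k$, where $z^k$ is a pair of constants and $z^0=0$.

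Suppose that $\hat d^0,\dots,\hat d^k\in U$. Each increment $\hat d^{j+1}-\hat d^j$ vanishes at $\hat p^j$ and is Lipschitz with constant $L/m\le c_0r^{-1/2}$. Applying Lemma 6 with $n=T$ to each $j<k$ gives

$$|\Phi(\hat d^k)-g|\le\delta. \tag{7}$$

By Lemma 1(b), for $s\in[k/m,(k+1)/m]$,

$$|\hat p^k-p(d^s,g)|\le C\big(\delta+|z^k|+1/m\big).$$

The function $\partial_sd_i^s$ is $L$-Lipschitz and vanishes at $p_i(d^s,g)$. Integrating its value at $\hat p_i^k$ over this range of $s$ bounds $e_i^k(\hat p_i^k)$. We obtain

$$|z^{k+1}|\le|z^k|+\frac Cm\big(\delta+|z^k|+1/m\big).$$

Iterating gives $|z^{k+1}|\le\exp(C)(\delta+1/m)$, which tends to zero uniformly in $k$. The path is compact and $U$ is open, so $\hat d^{k+1}\in U$ once $T$ is large. The induction therefore reaches $k=m$.

Hence $\hat d^m\to d^1$, while $\Phi(\hat d^m)\to g$ by (7). Continuity gives $\Phi(d^1)=g$. ∎

**Proof of Lemma 8.** Let $N$ be the ball of small radius $\rho$ about $\bar d$. Take $d,\tilde d\in N$ as in the statement. Put $g=\Phi(d)$ and $v=V(d,g)=V(\tilde d,g)$. Attach three numbers to $d$:

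$$x=p_1(d,g),\qquad\mu=R_2'(x+g),\qquad y=R_2(x+g).$$

They are the lower price, the shadow price of the cap, and the profit from group 2. Define $\tilde x,\tilde\mu,\tilde y$ from $\tilde d$ in the same way, with the same $g$. By Lemma 1(b), the two triples differ by $O(\rho)$.

*Step 1: a planar path.* We choose a piecewise linear path $(x(s),\mu(s))$ from $(x,\mu)$ to $(\tilde x,\tilde\mu)$ with

$$\int_0^1\mu(s)\,\dot x(s)\,ds=\tilde y-y .$$

The straight segment misses this value by $O(\rho)$. A square loop adds plus or minus its area to the integral, according to its orientation. So it suffices to append a square of side $O(\sqrt\rho)$.

Put $y(s)=y+\int_0^s\mu\dot x$. The triple $(x(s),\mu(s),y(s))$ stays within $O(\sqrt\rho)$ of its starting point. By Lemma 1(c), $x(s)$ and $x(s)+g$ stay in $P$ when $\rho$ is small.

*Step 2: lifting to instances.* Let $d^s=(1-s)d+s\tilde d+b^s$. Choose the affine pair $b^s$ so that the profit curves of $d^s$ satisfy

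$$\begin{aligned}R_1^s(x(s))&=v-y(s),&(R_1^s)'(x(s))&=-\mu(s),\\R_2^s(x(s)+g)&=y(s),&(R_2^s)'(x(s)+g)&=\mu(s).\end{aligned} \tag{8}$$

Prices are positive, so (8) prescribes the value and slope of each $d_i^s$ at one point. This determines $b^s$ uniquely. It is piecewise $C^1$ in $s$ because the curves are $C^2$, and it has size $O(\sqrt\rho)$. It vanishes at $s=0$. It also vanishes at $s=1$, because $y(1)=\tilde y$ and $V(\tilde d,g)=v$. So for small $\rho$, the path runs from $d$ to $\tilde d$ inside $U$.

*Step 3: the path is silent.* By (8) and Lemma 1(a), $p(d^s,g)=(x(s),x(s)+g)$. Differentiating the two left-hand identities in (8) gives

$$(\partial_sR_1^s)(x(s))-\mu\dot x=-\dot y,\qquad(\partial_sR_2^s)(x(s)+g)+\mu\dot x=\dot y .$$

Since $\dot y=\mu\dot x$, both partial derivatives vanish. Dividing by the prices shows that the path is silent. ∎

**Proof of Theorem 4.** We first show that (4) forces $\Phi$ to be constant. Take any $d^1\in\mathcal D$, and let $E$ be spanned by $d^\circ$, $d^1$ and the affine pairs. Fix $0<s<1$, and put $d=(1-s)d^\circ+sd^1$.

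By richness, $(1-t)(\kappa d^\circ+b)+td^1\in\mathcal D$ for all $(t,\kappa,b)$ near $(s,1,0)$. The coefficients $((1-t)\kappa,\ t,\ (1-t)b)$ fill an open set. So $d$ is interior to $\mathcal D\cap E$.

Let $N$ be the neighborhood of $d$ from Theorem 3, and put $g=\Phi(d)$. For $\tilde d\in E$ near $d$, the number $\kappa=V(d,g)/V(\tilde d,g)$ is near 1. Thus $\kappa\tilde d\in N$ and $V(\kappa\tilde d,g)=V(d,g)$. Since the rule is scale-free, Theorem 3 gives

$$\Phi(\tilde d)=\Phi(\kappa\tilde d)=g .$$

So $\Phi$ is locally constant on the open segment from $d^\circ$ to $d^1$. It is continuous by Lemma 7, hence $\Phi(d^1)=\Phi(d^\circ)$. A nonconstant rule therefore violates (4), which means that $\mathrm{Reg}_T=\Omega(T^{2/3})$.

For a constant rule, Theorem 1 gives the upper bound. For the lower bound, let $r=\mathrm{Reg}_T+1$ and $h=c/\sqrt r$. Form $\tilde d$ by adding $h(x-p_1^*(d^\circ))$ to $d_1^\circ$. This changes $H$ at its root by $hp_1^*$, so it moves $p^*$ by at least $ch$. By (2), $\ell_{d^\circ}+\ell_{\tilde d}\ge ch^2$ everywhere. Lemma 5 then gives $ch^2\le2r/T$, that is, $r\ge c\sqrt T$. ∎

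## EC.4. Proofs for Section 6

Write $e=d-\tilde d$. For every rule, $S\le C\|e\|_\infty^{-2}$. For rule (1), strong concavity gives $\eta\le C\|e\|_{C^1}$.

We also need a family of bumps. Fix a smooth $\psi$ supported in $[-1,1]$, with $\psi(0)=0$ and $\psi'(0)=1$. Let $q=p_1^\sharp(d^\circ)$ and

$$d^{w,s}=d^\circ+\Big(s\,c_1w^\beta\,\psi\big((\cdot-q)/w\big),\ 0\Big),\qquad0\le s\le1 .$$

For a small constant $c_1$ and all small $w$, these instances lie in $\mathcal H^\beta$. Their first profit curve has slope $sc_1qw^{\beta-1}$ at $q$. So the monopoly price rises by an amount of order $sw^{\beta-1}$.

By Lemma 1(c), under any rule the price $p_1^*(d^{w,s})$ stays a constant distance from the support of the bump when $w$ is small. Hence, whenever the two caps differ,

$$S(d^{w,s},d^{w,t})\ge c\,|s-t|^{-2}w^{-2\beta}. \tag{9}$$

**Proof of Corollary 1.** (a) Approximate $e$ in $C^1$ to within $T^{-2}$ by polynomials of degree $O(\log T)$. Markov's inequality for polynomials then gives

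$$\|e\|_{C^1}\le C\|e\|_\infty\log^2T+1/T .$$

So either $\eta\le C/T$ or $S\le C\eta^{-2}\log^4T$. Hence $M_T=\tilde O(T^{2/3})$, and Theorem 1 applies in setting (A). For tightness, apply Theorem 4 to a ball of linear instances inside the model.

(b) The Landau–Kolmogorov inequality gives $\|e\|_{C^1}\le C\|e\|_\infty^{1-1/\beta}$ when $\|e\|_{C^\beta}\le2K$. Therefore

$$M_T\le\sup_{\eta>0}\min\{T\eta,\ C\eta^{-2\beta/(\beta-1)}\}\le CT^{2\beta/(3\beta-1)} .$$

Conversely, (9) applied to $d^{w,0}$ and $d^{w,1}$ gives $M_T\ge c\min\{Tw^{\beta-1},w^{-2\beta}\}$. Take $w=T^{-1/(3\beta-1)}$, and apply Theorem 2 in setting (B). ∎

**Proof of Corollary 2.** Choose $\zeta_0$ so small that the $2\zeta_0$-neighborhoods of $Q_1$ and $Q_2$ lie in $P$. Require also that every function within $2\zeta_0$ of $\Phi_\lambda$ is nonnegative and satisfies Assumption 1(c) with a common constant.

(a) The function $u(x)=R_i(x+\zeta)-R_i(x-\zeta)$ has derivative at most $-2\zeta/K$. It is positive at $p_i^\sharp-\zeta$ and negative at $p_i^\sharp+\zeta$. So $m_i$ exists, is unique, and lies within $\zeta$ of $p_i^\sharp$. Scaling $d_i$ does not move it. For linear demand, $R_i$ is a parabola, so $m_i=p_i^\sharp$.

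(b) The conditions $m_i\le x$ and $m_i\ge x$ are sign conditions on $u(x)$, which is linear in $d_i$. So setting (B) applies. The bound on $u'$ gives $\eta\le C\|e\|_\infty/\zeta$. Hence $S\le C(\zeta\eta)^{-2}$ and $M_T\le C(T/\zeta)^{2/3}$. Now apply Theorem 1.

(c) Take $\beta=2$ and $w=C\zeta$, with $C$ large enough that $\Phi_\lambda$ differs by at least $5\zeta$ between $d^{w,0}$ and $d^{w,1}$. Reduce $\zeta_0$ so that $w$ is small. The given rule then differs by at least $\zeta$ between these instances.

Cut $[0,1]$ into $m=\lceil(T\zeta^5)^{1/3}\rceil$ equal pieces. Across some piece the cap changes by at least $\zeta/m$. By (9), and since $T\zeta^5\ge1$,

$$M_T\ge c\min\{T\zeta/m,\ m^2\zeta^{-4}\}\ge c\,(T/\zeta)^{2/3}.$$

Theorem 2 completes the proof. ∎

**Proof of Proposition 1.** (a) The map $g\mapsto V(d,g)$ is bounded and Lipschitz. So for small $\tau$ the defining equation has a unique solution, which satisfies Assumption 1(c). Scaling $d$ changes this solution, so the rule is nonconstant.

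For a pair $d,\tilde d$, the total profits at $p$ differ by at most $CS^{-1/2}(\sqrt\eta+|p-p^*(d)|)$. Together with (2), this gives, for $g=\Phi(d)$,

$$|V(\tilde d,g)-V(d,g)|\le C\big(\sqrt{\eta/S}+1/S\big).$$

Hence $\eta\le C\tau(\sqrt{\eta/S}+1/S+\eta)$. For small $\tau$ this forces $\eta S\le C$. Therefore $\min\{T\eta,S\}\le\sqrt{T\eta S}\le C\sqrt T$, and Theorem 1 applies in setting (A).

(b) On linear instances $\eta\le C\|e\|_\infty^\alpha$. So $S\le C\eta^{-2/\alpha}$ and $M_T\le CT^{2/(2+\alpha)}$.

Conversely, add $h(x-p_2^*(d^\circ))$ to $d_2^\circ$. This changes $R_2'$ at the old monopoly price by $h(2p_2^\sharp-p_2^*)\ge ch$. Thus $\eta\ge ch^\alpha$, while $S\ge h^{-2}$. Take $h=T^{-1/(2+\alpha)}$ and apply Theorem 2. ∎

## EC.5. Proofs for Section 7

**Proof of Theorem 5.** Constants may depend on the path and on $(x,y)$. By compactness, $-(R_1^s)'$ and $(R_2^s)'$ lie between two positive constants on $[x,y]$.

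Put $z(t)=(x+t,y-t)$ for $0\le t\le(y-x)/2$. Let $t(s)$ be the least $t$ with $z(t)\in\mathcal A(d^s)$. It exists because the fair set is closed and contains all equal prices. By hypothesis, $t(0)=0<t(1)$.

Let $r=\mathrm{Reg}_T+1$. We claim that

$$|s-u|\le c/\sqrt r\quad\Longrightarrow\quad t(u)-t(s)\le Cr/T. \tag{10}$$

Summing (10) over $O(\sqrt r)$ steps gives $t(1)\le Cr^{3/2}/T$, which proves the theorem.

To prove (10), assume $t(u)>t(s)$ and put $b=z(t(u))$. Separate the convex set $\mathcal A(d^u)$ from the segment $\{z(t):0\le t<t(u)\}$. This gives a nonzero vector $\nu=(-\nu_1,\nu_2)$ with $\nu_1+\nu_2\ge0$ and $\nu\cdot(p-b)\le0$ on $\mathcal A(d^u)$. Taking $p=(\underline p,\underline p)$ and $p=(\overline p,\overline p)$ gives

$$\nu_1(b_1-\underline p)\le\nu_2(b_2-\underline p),\qquad\nu_2(\overline p-b_2)\le\nu_1(\overline p-b_1).$$

At least one $\nu_i$ is positive, and $b\in[x,y]^2$. So both are positive, and their ratio lies between two positive constants.

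Choose $w_i$ proportional to $\nu_i/|(R_i^s)'(b_i)|$, with $\max_iw_i=1/2$. Then $\min_iw_i\ge2w_0$ for a constant $w_0$ that depends only on the path and on $(x,y)$. Let $d=(w_1d_1^s,w_2d_2^s)$, with total profit $R$.

The gradient $\nabla R(b)$ is a positive multiple of $\nu$. By concavity, $R\le R(b)$ on $\mathcal A(d^u)$. On the other hand, $z(t(s))$ is fair for $d$ and earns at least $R(b)+c(t(u)-t(s))$. Therefore

$$\ell_d(p)\ge c\,\big(t(u)-t(s)\big)\qquad\text{for all }p\in\mathcal A(d^u). \tag{11}$$

Let $p^*$ be the optimal fair pair for $d$. Strong concavity and the convexity of $\mathcal A(d)$ give $\ell_d(p)\ge c|p-p^*|^2$. Define

$$\tilde d_i=\tilde w_i\,d_i^u,\qquad\tilde w_i=w_i\,d_i^s(p_i^*)/d_i^u(p_i^*).$$

Since $|\tilde w_i/w_i-1|\le C|s-u|\le1/2$, the instance $\tilde d$ belongs to the model. Its fair set is $\mathcal A(d^u)$. The difference $d-\tilde d$ vanishes at $p^*$ and is $C|s-u|$-Lipschitz.

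Lemma 5, with $n=T$ and $K/w_0$ in place of $K$, now gives $p\in\mathcal A(d^u)$ with $\ell_d(p)\le2r/T$. With (11), this proves (10). ∎

**Proof of Proposition 2.** The upper bounds are unchanged, because Algorithm 1 pays no penalty on its success event. For the lower bounds, the proof of Lemma 1 shows that $\gamma\ge2\mu$. By (5), the penalized loss at every $p\in P^2$ is then at least

$$\mu\,|\Phi(d)-p_2+p_1|+\frac1{2K}\,|p-p^*(d)|^2 .$$

This is the only property of the loss needed for Lemma 6 and for the last paragraph of the proof of Theorem 4. The remaining arguments in Section 5 use the loss only through Lemma 6. ∎
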